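\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\rhomm}{\rho_{\mathsf{mm}}}

\title{Instance-Optimal State Certification With Incoherent Measurements\\ at Every Confidence Level and With Any Number of Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

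\begin{document}
\maketitle

\begin{abstract}
Quantum state certification asks whether an unknown state $\rho$ equals a known state $\sigma\in\mathbb{C}^{d\times d}$ or is $\eps$-far from it in trace norm. For incoherent measurements, Chen, Li and O'Donnell bounded the copy complexity in terms of the spectrum of $\sigma$. Their lower bound concerns constant error probability, their tester uses measurements with as many as $d$ outcomes, and the two bounds can be polynomially far apart.

How many copies does a given $\sigma$ require if the error probability must be at most $\delta$, and each measurement may have only $k$ outcomes?

We answer this for every $\sigma$, $\delta$ and $k$, up to an absolute constant factor in $\eps$ and with no logarithmic loss. With $L=\ln(1/\delta)$, the answer is $Lf_1+\sqrt L f_2+(\sqrt{L/k}+L/k)f_\infty$, where $f_1,f_2,f_\infty$ are explicit functionals of $\sigma$ and $\eps$. For $\sigma$ of rank $D$ and small $\eps$, $f_p$ has order $D^{1-1/p}(\Tr\sqrt\sigma)^2/\eps^2$. Our tester is nonadaptive, while the lower bound allows adaptive measurements and early stopping.
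\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In \emph{quantum state certification}, a tester knows a density matrix $\sigma\in\mathbb{C}^{d\times d}$ and receives $N$ copies of an unknown state $\rho$. It must accept if $\rho=\sigma$ and reject if $\|\rho-\sigma\|_1>\eps$, erring with probability at most $\delta$ in either case. We study testers that make \emph{incoherent} measurements, meaning that each copy is measured by itself.

For constant $\delta$ and the worst $\sigma$, such testers need $\Theta(d^{3/2}/\eps^2)$ copies \cite{BCL,CLO,CHLL}. Chen, Li and O'Donnell \cite{CLO} asked how the answer depends on $\sigma$. For nonadaptive measurements they proved
\begin{equation}\label{eq:clo}
\widetilde\Omega\left(\frac{d\sqrt{\operatorname{rank}\underline\sigma}}{\eps^2}F(\underline\sigma,\rhomm)\right)\le N\le
\widetilde O\left(\frac{d\sqrt{\operatorname{rank}\overline\sigma}}{\eps^2}F(\overline\sigma,\rhomm)\right).
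\end{equation}
Here $F$ is fidelity, $\rhomm=\Id/d$, and the tildes hide powers of $\log(d/\eps)$. The states $\underline\sigma$ and $\overline\sigma$ come from deleting eigenvalues of total mass $O(\eps)$ and $O(\eps^2)$ and normalizing. Chen, Huang, Li and Liu \cite{CHLL} extended the lower bound to adaptive measurements. Three issues remain.

\medskip\noindent\textbf{High Confidence.} A useful certificate should be wrong with very small probability. The tester of \cite{CLO} pays a factor $\log(1/\delta)$ for this. In classical identity testing that price is known to be too high \cite{DGPP}.

\medskip\noindent\textbf{Few Outcomes.} A detector may resolve only $k$ outcomes, or a remote device may report only $\log_2k$ bits about its copy. The worst-case cost at constant $\delta$ is then $\Theta(d^2/(\eps^2\sqrt{\min(k,d)}))$ \cite{LA,ADLY}. These results do not say which states are easier.

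\medskip\noindent\textbf{The Truncation Gap.} The two sides of \eqref{eq:clo} discard different amounts of mass, and can differ by polynomial factors. A sharp answer in $\delta$ and $k$ must remove this gap as well. We therefore ask:
\begin{center}
\emph{What is the copy complexity of certifying a given state, jointly in $\eps$, $\delta$ and $k$?}
\end{center}

\subsection{Our Results}

Throughout, $d\ge2$, $0<\delta\le1/3$ and $k\in\{2,3,\dots,\infty\}$, and we put
\[
L=\ln(1/\delta),\qquad \beta=\sqrt{L/k}+L/k .
\]
The value $k=\infty$ allows any finite number of outcomes, and then $\beta=0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sigma$, and set $\lambda_i=0$ for $i>d$. For $0\le s\le R=\lfloor\log_2d\rfloor$, \emph{bucket} $s$ consists of the indices $2^s\le i<2^{s+1}$. Its size is $d_s=2^s$, and its mass $m_s$ is the sum of its eigenvalues. For a nonnegative vector $t$ indexed by buckets, write $|t|_p=(\sum_sd_st_s^p)^{1/p}$ and $|t|_\infty=\max_st_s$.

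\begin{definition}\label{def:plan}
A \emph{plan} is a nonnegative array $x=(x_{rs})_{0\le r\le s\le R}$ with $\sum_rx_{rs}\le m_s$ for all $s$. Its \emph{value} and \emph{profile} are
\[
V(x)=\sum_r\Big(m_r\sum_{s\ge r}x_{rs}\Big)^{1/2},\qquad t_s(x)=\max_{r\le s}\frac{x_{rs}}{d_rd_s}.
\]
For $0<\eps\le1$ and $p\in\{1,2,\infty\}$, define
\begin{gather*}
1/f_p(\sigma,\eps)=\min\{|t(x)|_p: x\text{ is a plan with }V(x)\ge\eps\},\\
f(\sigma,\eps)=L\,f_1(\sigma,\eps)+\sqrt L\,f_2(\sigma,\eps)+\beta\,f_\infty(\sigma,\eps).
\end{gather*}
\end{definition}

Each $f_p$ is given by a convex program in $O(\log^2d)$ variables, and does not depend on $\delta$ or $k$. The program is feasible because $x_{ss}=m_s$ has value $1$. One can think of $x_{rs}$ as the mass of bucket $s$ that an adversary puts in superposition with bucket $r$.

\begin{theorem}[See Theorems~\ref{thm:lower} and \ref{thm:upper}]\label{thm:main}
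There is an absolute constant $C$ such that for every $\sigma,\delta,k$ and every $0<\eps\le1/(2C)$, the optimal number $N$ of copies for certifying $\sigma$ with incoherent $k$-outcome measurements satisfies
\[
\frac1C\,f(\sigma,C\eps)\ \le\ N\ \le\ C\,f(\sigma,\eps/C).
\]
The upper bound uses nonadaptive measurements. The lower bound holds for adaptive ones, even if the tester may reject $\sigma$ with probability $1/3$ and is charged only its expected number of copies when $\rho=\sigma$.
\end{theorem}

Scaling a plan shows that $f(\sigma,a\eps)\ge f(\sigma,\eps)/a^2$ for $a\le1$. The outer constants can therefore be absorbed into the inner ones, and the theorem determines the accuracy attainable with a given number of copies up to an absolute constant factor. The classical theorem of Valiant and Valiant \cite{VV} is instance-optimal in the same sense. It was conjectured in \cite{CHLL} that adaptivity does not help for any $\sigma$. Theorem~\ref{thm:main} confirms this up to a constant factor in $\eps$, for all $\delta$ and $k$.

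Estimating $f_p$ gives a statement in the form of \eqref{eq:clo}.

\begin{corollary}\label{cor:fid}
Obtain $\underline\sigma$ and $\overline\sigma$ by deleting as many of the smallest eigenvalues of $\sigma$ as possible, with total mass at most $C\eps$ and $(\eps/2C)^2$ respectively, and normalizing. Then $\Omega(\Phi(\underline\sigma))\le N\le O(\Phi(\overline\sigma))$, where for a state $\tau$ of rank $D$,
\[
\Phi(\tau)=\frac{d\,F(\tau,\rhomm)}{\eps^2}\left(\sqrt{DL}+L+D\beta\right).
\]
\end{corollary}

For $k=\infty$ and constant $\delta$ this is \eqref{eq:clo} without logarithms. For small $\delta$ it improves the upper bound of \cite{CLO} by a further factor of order $\min(\sqrt L,\sqrt D)$. It also settles the worst case, which is attained by $\rhomm$:
\[
N=\Theta\left(\frac{d^2}{\eps^2}\left(\sqrt{\frac{L}{\min(k,d)}}+\frac{L}{\min(k,d)}\right)\right).
\]
Theorem~\ref{thm:main} is stronger than its corollary, because neither truncation is correct in general.

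\begin{example}\label{ex:tail}
Let $d=2^{R+1}-1$, let $\eps$ be below a small constant, and put $\alpha=\eps^{3/2}$. Take $\sigma=\diag(1-\alpha,\frac{\alpha}{d-1},\dots,\frac\alpha{d-1})$. Then
$N=\Theta((\sqrt{dL}+L+d\beta)/\eps^2)$; see Appendix~\ref{app:closed}. For constant $\delta$ and $k=\infty$ this is $\sqrt d/\eps^2$. When $d\ge1/\alpha$, the two sides of \eqref{eq:clo} are about $1/\eps^2$ and $d^{3/2}/\sqrt\eps$. Thus $\underline\sigma$ cannot be replaced by $\overline\sigma$ in the lower bound, contrary to a conjecture in \cite{CLO}. For $k=2$ the state needs $\Theta(dL/\eps^2)$ copies, although a pure state at distance $2\eps^{3/2}$ from it needs only $\Theta(L/\eps^2)$.
\end{example}

Our results concern copies only. The tester chooses its measurements at random, and one step uses an existence theorem, so we make no claim about running time.

\subsection{Related Work}

\noindent\textbf{Quantum Property Testing.} With entangled measurements and constant $\delta$, the worst-case cost of certification is $\Theta(d/\eps^2)$ \cite{OW15,BOW}. O'Donnell and Wadhwa \cite{OW25} proved an analogue of \eqref{eq:clo} in that model, with the same truncation gap. Recent papers treat measurements on a few copies at a time \cite{WC} and guarantees in fidelity \cite{SST}.

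\medskip\noindent\textbf{Incoherent Measurements.} The closest works are \cite{CLO,CHLL}. From \cite{CLO} we take the ideas of bucketing the spectrum, perturbing off-diagonal blocks, and controlling untested blocks through positivity. Liu and Acharya \cite{LA} found the worst-case cost of nonadaptive $k$-outcome measurements, and showed that random choice of measurements is necessary to attain it. Acharya, Dharmavarapu, Liu and Yu \cite{ADLY} extended their lower bound to adaptive testers. Both lower bounds concern $\rhomm$ and constant $\delta$. Our use of the Kadison--Singer theorem to reduce the number of outcomes follows Kotowski and Oszmaniec \cite{KO}.

\medskip\noindent\textbf{Classical Distribution Testing.} Instance-optimal identity testing is due to \cite{VV}. The worst-case high-confidence rate is $(\sqrt{dL}+L)/\eps^2$ \cite{DGPP}, and \cite{TH} studies instance optimality at every confidence level. The idea of bounding an interactive tester through what it has learned about a hidden perturbation appears in \cite{ACLST}.

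\section{Overview of Techniques}

\subsection{Lower Bound}

\paragraph{Perturbing a Square Root.} We add a matrix of random phases to a square root of $\sigma$. The result stays positive as long as the perturbation borrows no more than $\lambda_j$ from each column $j$. This is the constraint defining a plan, and the trace distance is of the order of the plan's value or more. After suitable normalization, one measurement gains at most one unit of Fisher information per column, and at most $k$ units in all. This is a weighted form of the inequality of Gill and Massar \cite{GM}.

\paragraph{Smoothing the Prior.} To rule out a false acceptance probability of $e^{-L}$, we must bound the KL divergence of the null from the mixture of alternatives. As in \cite{BCL,ACLST}, we use the chain rule. Each increment is controlled by the Fisher information of the posterior on the phases. The difficulty is that in this direction the data come from the null, so the posterior belongs to the wrong model and its Fisher information is not a sum over copies. We let the phases diffuse for time $u$. In the spirit of de Bruijn's identity, the discrepancy is then exactly the $u$-derivative of the divergence we want to bound. Averaging over $u$ removes it.

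\subsection{Upper Bound}

\paragraph{Duality.} The dual of Definition~\ref{def:plan} assigns a price $y_s$ to each bucket. Blocks of $\rho-\sigma$ with $y_ry_s\ge1$ are controlled by positivity and a single weighted mass. The dual constraints say that we can afford to examine all the other blocks simultaneously.

\paragraph{Weak and Strong Probes.} We examine blocks with independent Gaussian rank-one measurement operators. Each contributes a bounded score, which gives exponential tails without repeating the test. A bounded score saturates if the discrepancy is concentrated in a few blocks. We cover that case with more numerous and cheaper probes at a geometric sequence of scales, an instance of Levin's work investment strategy \cite{Lev}. Their costs are summable, so no logarithm is lost.

\paragraph{Roadmap.} Section~\ref{sec:prelim} collects tools. Section~\ref{sec:framework} bounds divergences for general random phase perturbations, and Section~\ref{sec:lower} deduces the lower bound. Section~\ref{sec:alg} gives the tester. Appendix~\ref{app} proves Corollary~\ref{cor:fid}, Example~\ref{ex:tail} and a Poisson estimate.

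\section{Technical Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We work in a basis where $\sigma=\diag(\lambda_1,\dots,\lambda_d)$. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. All constants are absolute unless stated otherwise. We often use that $L>1$, that $L/k\le\beta\le2L$, and that $m_s/d_s$ is nonincreasing in $s$.

\subsection{Testers}

A POVM is a finite family of psd matrices $M_z$ summing to $\Id$. On the state $\rho$ it gives outcome $z$ with probability $\Tr(M_z\rho)$. A tester draws a random seed and measures one copy at a time, using POVMs with at most $k$ elements. Each POVM is determined by the seed and the earlier outcomes. The tester is \emph{nonadaptive} if the seed alone determines its POVMs. The \emph{transcript} consists of the seed and the outcomes, and $P_\rho$ denotes its law.

\begin{fact}\label{fact:kl}
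There is $c_0>0$ such that if an event has probability at least $3/5$ under $P$ and at most $3\delta/2$ under $Q$, then $\KL(P\|Q)\ge c_0L$.
\end{fact}
\begin{proof}
By data processing, the divergence is at least that of $\mathrm{Bernoulli}(3/5)$ from $\mathrm{Bernoulli}(3\delta/2)$. Divided by $L$, this is continuous and positive on $(0,1/3]$, and tends to $3/5$ as $\delta\to0$.
\end{proof}

\subsection{Tail Bounds and Poisson Counts}

\begin{lemma}\label{lem:tail}
Let $Z$ be compound Poisson, with jumps in $[-1,1]$ and variance at most $4L+8\E Z$. If $\E Z\le2L$, then $\Pr[Z\ge24L]\le\delta^2$. If $\E Z\ge120L$, then $\Pr[Z<24L]\le\delta^2$.
\end{lemma}
\begin{proof}
Since $e^y-1-y\le y^2$ for $|y|\le1$, we have $\ln\E e^{\theta(Z-\E Z)}\le\theta^2(4L+8\E Z)$ for $|\theta|\le1$. Apply Markov's inequality with $\theta=1$ and $\theta=-1/16$ respectively.
\end{proof}

The next estimate is proved in Appendix~\ref{app:poisson}.

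\begin{lemma}\label{lem:poisson}
Let $\nu>0$ and $v=\min(\nu,1)$, and let $X,X'$ be independent $\Poi(\nu+\zeta)$ variables. Put
\[
\psi(X)=\mathbf 1[X>\nu]-\Pr[\Poi(\nu)>\nu],\qquad \chi=\psi(X)\psi(X')/v .
\]
Then $|\chi|\le1/v$, $\E\chi^2\le2+8\E\chi/v$, and $\E\chi\ge c\min(\zeta^2/\nu,1)$ for a constant $c>0$. If $\zeta=0$, then $\E\chi=0$.
\end{lemma}

\subsection{Two Matrix Theorems}

\begin{theorem}[{\cite[Corollary 1.5]{MSS}}]\label{thm:mss}
If finitely many complex vectors satisfy $\sum_lv_lv_l^\dagger=\Id$ and $\|v_l\|^2\le a$, then for every positive integer $q$ they can be partitioned into $q$ parts, each with $\|\sum v_lv_l^\dagger\|\le(q^{-1/2}+a^{1/2})^2$.
\end{theorem}
The same holds if $\sum_lv_lv_l^\dagger\preceq\Id$, since we can complete the sum with short vectors.

\begin{theorem}[{\cite[Corollary 1.4]{LHY}}]\label{thm:lhy}
If $X$ is real symmetric, with independent centered Gaussian entries of arbitrary variances on and above the diagonal, then $\E\|X\|^2=O(\E\max_i\sum_jX_{ij}^2)$.
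\end{theorem}
For a rectangular matrix $X$ of independent centered complex Gaussians, apply this to the symmetric dilations of its real and imaginary parts. It follows that $\E\|X\|^2$ is at most a constant times the expected largest squared length of a row or column.

\subsection{Facts About Plans}

The value $V$ is subadditive. Replacing entries of a plan by zero gives a plan whose profile is no larger. The following bounds are proved in Appendix~\ref{app:closed}.

\begin{lemma}\label{lem:closed}
Let $D\in[d]$ and $Q_D=(\sum_{i\le D}\sqrt{\lambda_i})^2$.
\begin{enumerate}
\item[(a)] If $\sum_{i\ge D}\lambda_i\ge\eps$, then $f_p(\sigma,\eps)\ge D^{1-1/p}Q_D/(4\eps^2)$.
\item[(b)] If $\sum_{i>D}\lambda_i\le\eps^2/4$, then $f_p(\sigma,\eps)\le32D^{1-1/p}Q_D/\eps^2$.
\end{enumerate}
In particular, $f_1(\sigma,\eps)\ge1/(8\eps^2)$ for $\eps\le1/2$.
\end{lemma}

\section{General Lower Bound Framework}\label{sec:framework}

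Fix disjoint sets $I,J\subseteq[d]$ and numbers $\tau_{ij},T_j$, for $i\in I$ and $j\in J$, such that
\begin{equation}\label{eq:admissible}
0\le\tau_{ij}\le T_j,\qquad\sum_i\tau_{ij}\le\lambda_j .
\end{equation}
Let $T=\sum_jT_j|j\rangle\langle j|$. For $a\in\{1,2\}$, let $\Lambda_a$ be the sum of the $k$ largest numbers $T_j^a$, or of all of them if there are fewer than $k$.

\begin{definition}[Random phase ensemble]\label{def:ensemble}
Let the phases $\phi_{ij}$ be independent and uniform on $[0,2\pi)$. For $u\ge0$, put
\begin{gather*}
A=\sum_{i\in I}\sqrt{\lambda_i}\,|i\rangle\langle i|,\qquad
G=G_u=\sum_{i,j}\sqrt{\tau_{ij}}\,e^{-uT_j+\ii\phi_{ij}}|i\rangle\langle j|,\qquad B=A+G,\\
\rho_{u,\phi}=\sigma+\tfrac12\big(B^\dagger B-\E_\phi B^\dagger B\big).
\end{gather*}
\end{definition}

The trace of $B^\dagger B$ does not depend on $\phi$. The matrix $\E_\phi B^\dagger B$ is diagonal, and is at most $\sigma$ by \eqref{eq:admissible}. Hence $\rho_{u,\phi}$ is a state, with
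\begin{equation}\label{eq:dominate}
\E_\phi\rho_{u,\phi}=\sigma,\qquad\rho_{u,\phi}\succeq\tfrac12(\sigma+B^\dagger B).
\end{equation}
The goal of this section is the following pair of bounds.

\begin{theorem}\label{thm:framework}
For every adaptive $k$-outcome tester using $n\ge1$ copies:
\begin{enumerate}
\item[(a)] $\E_\phi\KL(P_\sigma\|P_{\rho_{0,\phi}})\le4n\Lambda_1$;
\item[(b)] there is $u\in[0,n]$ with $\KL(P_\sigma\|\E_\phi P_{\rho_{u,\phi}})\le11n^2\Lambda_2$.
\end{enumerate}
\end{theorem}

The matrix $\rho_{u,\phi}$ and its first two derivatives are bounded and vanish on $\ker\sigma$. They therefore lie between two multiples of $\sigma$, with multipliers depending only on the ensemble. So we may ignore outcomes that are impossible under $\sigma$. Together with \eqref{eq:dominate}, this also shows that the log-likelihood ratios below have uniformly bounded derivatives, which justifies differentiating under expectations. We write $\partial_{ij}=\partial/\partial\phi_{ij}$.

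\subsection{Information in a Single Measurement}

\begin{lemma}\label{lem:budget}
For psd $M$, let $p=\Tr(M\rho_{u,\phi})$ and $\xi_a(M)=\|M^{1/2}T^aM^{1/2}\|$. Then
\[
\sum_{i,j}T_j^{a-1}(\partial_{ij}p)^2\le2p\,\xi_a(M).
\]
Moreover, every POVM with at most $k$ outcomes has $\sum_z\xi_a(M_z)\le\Lambda_a$.
\end{lemma}
\begin{proof}
We have $\partial_{ij}p=\operatorname{Re}(\ii G_{ij}(MB^\dagger)_{ji})$ and $|G_{ij}|^2\le T_j$. So the left side is at most
\[
\Tr(BMT^aMB^\dagger)\le\xi_a(M)\Tr(BMB^\dagger)\le2p\,\xi_a(M),
\]
where the last step uses \eqref{eq:dominate}. Next, let $v_z$ be a top unit eigenvector of $M_z^{1/2}T^aM_z^{1/2}$, and let $Q=\sum_zM_z^{1/2}v_zv_z^\dagger M_z^{1/2}$. Then $0\preceq Q\preceq\Id$ and $\Tr Q\le k$. Hence $\sum_z\xi_a(M_z)=\Tr(T^aQ)\le\Lambda_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:framework}(a)]
Fix a POVM, and put $q_z=\Tr(M_z\sigma)$ and $p_z=\Tr(M_z\rho_{0,\phi})\ge q_z/2$. Since $\E_\phi p_z=q_z$, the Poincar\'e inequality on the torus and Lemma~\ref{lem:budget} give
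\[
\E_\phi(p_z-q_z)^2\le\E_\phi\sum_{i,j}(\partial_{ij}p_z)^2\le2q_z\xi_1(M_z).
\]
Thus $\E_\phi\KL(q\|p)\le\E_\phi\sum_z(p_z-q_z)^2/p_z\le4\Lambda_1$. Now apply the chain rule. Its histories are drawn from $P_\sigma$, so they are independent of $\phi$.
\end{proof}

\subsection{Drift of the Posterior Mean}

\begin{lemma}\label{lem:drift}
Fix $u$ and a smooth positive function $\ell$ on the torus of phases. Write $\langle h\rangle=\E_\phi[h\ell]/\E_\phi\ell$, and let
\[
\bar\rho=\langle\rho_{u,\phi}\rangle,\qquad\cJ(\ell)=\Big\langle\sum_{i,j}T_j(\partial_{ij}\ln\ell)^2\Big\rangle .
\]
For any POVM, the outcome distributions $q$ of $\sigma$ and $\bar p$ of $\bar\rho$ satisfy $\KL(q\|\bar p)\le\cJ(\ell)$.
\end{lemma}
\begin{proof}
Define a matrix $S$, supported on $I\times J$, by $S_{ij}=\ii G_{ij}\partial_{ij}\ln\ell$. If $h$ does not depend on $\phi_{ij}$, then $\E_\phi\partial_{ij}(G_{ij}h\ell)=0$ gives $\langle G_{ij}h\rangle=\langle S_{ij}h\rangle$. It follows that $\langle AG\rangle=\langle AS\rangle$, and that $\langle G^\dagger G\rangle$, $\langle G^\dagger S\rangle$ and $\langle S^\dagger G\rangle$ agree off the diagonal.

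The diagonal of $G^\dagger S$ is purely imaginary, so $G^\dagger S+S^\dagger G$ has zero diagonal. So does $G^\dagger G-\E_\phi G^\dagger G$. With $H=A+G/2$, we conclude that
\[
\bar\rho-\sigma=\tfrac12\langle H^\dagger S+S^\dagger H\rangle .
\]
Since $H=(A+B)/2$, we have $H^\dagger H\preceq\frac12(A^2+B^\dagger B)\preceq\rho_{u,\phi}$. By Cauchy--Schwarz,
\[
(\bar p_z-q_z)^2\le\langle\Tr(M_zH^\dagger H)\rangle\,\langle\Tr(M_zS^\dagger S)\rangle\le\bar p_z\,\langle\Tr(M_zS^\dagger S)\rangle .
\]
Therefore $\KL(q\|\bar p)\le\sum_z(\bar p_z-q_z)^2/\bar p_z\le\langle\|S\|_2^2\rangle\le\cJ(\ell)$.
\end{proof}

\subsection{Averaging Over the Smoothing Time}

\begin{proof}[Proof of Theorem~\ref{thm:framework}(b)]
Let $\E_0$ denote expectation over a transcript from $P_\sigma$, and let $M^{(l)}$ be the POVM element observed at step $l$. Define
\[
p_l=\Tr(M^{(l)}\rho_{u,\phi}),\qquad
\ell_m=\prod_{l\le m}\frac{p_l}{\Tr(M^{(l)}\sigma)},\qquad
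K_m(u)=-\E_0\ln\E_\phi\ell_m .
\]
Thus $K_m(u)$ is the divergence in (b) for the first $m$ steps, and $0\le K_m\le m\ln2$. The chain rule and Lemma~\ref{lem:drift} give
\begin{equation}\label{eq:chain}
K_{m+1}(u)\le K_m(u)+\E_0\cJ(\ell_m).
\end{equation}

Let $\cL=\sum_{i,j}T_j\partial_{ij}^2$. We claim that $\partial_u\rho_{u,\phi}=\cL\rho_{u,\phi}$. Both operators multiply the entries $(i,j)$ and $(j,i)$ by $-T_j$ for $i\in I$, $j\in J$. Both multiply the entry $(j,j')$ by $-T_j-T_{j'}$ for distinct $j,j'\in J$. All other entries are constant, which proves the claim. Consequently
\[
\cL\ln\ell_m=\partial_u\ln\ell_m-\sum_{l\le m}\sum_{i,j}T_j\frac{(\partial_{ij}p_l)^2}{p_l^2}.
\]
Let $\langle\cdot\rangle$ be weighted by $\ell_m$. Integration by parts gives $\cJ(\ell_m)=-\langle\cL\ln\ell_m\rangle$, and differentiation gives $K_m'(u)=-\E_0\langle\partial_u\ln\ell_m\rangle$. By Lemma~\ref{lem:budget} and \eqref{eq:dominate}, for every $\phi$,
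\[
\sum_{i,j}T_j\frac{(\partial_{ij}p_l)^2}{p_l^2}\le\frac{4\xi_2(M^{(l)})}{\Tr(M^{(l)}\sigma)} .
\]
The right side does not depend on $\phi$, and its $\E_0$-expectation is at most $4\Lambda_2$. So \eqref{eq:chain} becomes
\begin{equation}\label{eq:transport}
K_{m+1}(u)\le K_m(u)+K_m'(u)+4m\Lambda_2 .
\end{equation}

Let $\bar K_m=\int_0^\infty K_m(u)\,n^{-1}e^{-u/n}\,du$. Integrating by parts, the corresponding average of $K_m'$ is $(\bar K_m-K_m(0))/n\le\bar K_m/n$. Averaging \eqref{eq:transport} thus gives $\bar K_{m+1}\le(1+1/n)\bar K_m+4n\Lambda_2$ for $m<n$. Since $\bar K_0=0$, we get $\bar K_n\le4(e-1)n^2\Lambda_2$. The interval $[0,n]$ has weight $1-1/e$, so some $u$ in it has $K_n(u)\le4en^2\Lambda_2\le11n^2\Lambda_2$.
\end{proof}

\section{Adaptive Lower Bound for State Certification}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for $0<\eps\le1/(2C)$. Suppose an adaptive $k$-outcome tester, which may stop at any time, accepts $\sigma$ with probability at least $2/3$, and accepts each $\rho$ with $\|\rho-\sigma\|_1>\eps$ with probability at most $\delta$. Then its expected number of copies on $\sigma$ is $\Omega(f(\sigma,C\eps))$.
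\end{theorem}

Section~\ref{sec:phases} turns a plan into an ensemble of states far from $\sigma$. Section~\ref{sec:corner} proves a bound of $\Omega(L/\eps^2)$ for every $\sigma$, and Section~\ref{sec:together} combines the two.

\subsection{Lower Bound Instance I: Random Phases}\label{sec:phases}

Call a plan $x$ \emph{reduced} if its columns $s=0,1$ vanish and one of its rows $r=0,1$ vanishes. Given such a plan, let $I_r=\emptyset$ for that row and $I_r=\{1\}$ for the other one. For $2\le s\le R$, split bucket $s-1$ into two sets $I_s,J_s$ of size $d_s/4$. All these sets are disjoint, and every eigenvalue indexed by $I_s$ or $J_s$ is at least $m_s/d_s$.

Let $I=\bigcup I_r$ and $J=\bigcup J_s$. For $i\in I_r$ and $j\in J_s$, set $T_j=t_s(x)$, and set $\tau_{ij}=x_{rs}/(d_rd_s)$ if $r\le s$ and $\tau_{ij}=0$ otherwise. Then $\sum_i\tau_{ij}\le\sum_rx_{rs}/d_s\le\lambda_j$, so \eqref{eq:admissible} holds.

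\begin{lemma}\label{lem:far}
Let $x$ be a reduced plan of value $V>0$, and suppose $u\|T\|\le1$. Then
\[
\Pr_\phi\big[\|\rho_{u,\phi}-\sigma\|_1\le V/80\big]\le\exp\big(-V^2/(10^4\|T\|)\big).
\]
\end{lemma}
\begin{proof}
Removing the two diagonal blocks of a $2\times2$ block matrix does not increase its trace norm. Hence $\|\rho_{u,\phi}-\sigma\|_1\ge\|AG_u\|_1\ge\|AG_0\|_1/e$.

Let $a_i$ be the length of row $i$ of $AG_0$, which does not depend on $\phi$. For $i\in I_r$ we have $a_i^2\ge m_r\sum_sx_{rs}/(4d_r^2)$, so $\sum_ia_i\ge V/8$. Let $W$ consist of the nonzero rows of $AG_0$, scaled to unit length. Pairing $AG_0$ with the polar factor of $W$ gives
\[
\|AG_0\|_1\ge\sum_ia_i\big((WW^\dagger)^{1/2}\big)_{ii}.
\]
Each row of $W$ has constant modulus on $J_s$, so $|W_{ij}|^2\le4/d_s$ for $j\in J_s$. Such a column has at most $d_s/2$ nonzero entries, and hence has squared length at most $2$. Since the phases are independent,
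\[
\E\big((WW^\dagger)^2\big)_{ii}=1+\sum_j|W_{ij}|^2\sum_{i'\ne i}|W_{i'j}|^2\le3 .
\]
So the expected spectral measure of $WW^\dagger$ at coordinate $i$ has first moment $1$ and second moment at most $3$. By H\"older's inequality its moment of order $1/2$ is at least $3^{-1/2}$. Therefore $\E\|AG_0\|_1\ge V/14$.

Since $\|A\|_2\le1$, the function $\phi\mapsto\|AG_0\|_1$ is $\|T\|^{1/2}$-Lipschitz. A uniform phase is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian. Gaussian concentration now gives
$\Pr[\|AG_0\|_1\le V/28]\le\exp(-(V/28)^2/(4\pi\|T\|))$. Finally, $28e<80$ and $4\pi\cdot28^2<10^4$.
\end{proof}

\subsection{Lower Bound Instance II: Corner Case}\label{sec:corner}

\begin{lemma}\label{lem:corner}
For $\eps\le\pi/16$, there is a state $\rho$ with $\|\rho-\sigma\|_1>\eps$ such that every adaptive tester using $n$ copies has $\KL(P_\sigma\|P_\rho)\le16n\eps^2$.
\end{lemma}
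\begin{proof}
Let $U$ be the cyclic shift on $\mathbb{C}^d$ and let $\vartheta=4\eps$. Put $B=\sigma^{1/2}(\cos\vartheta\,\Id+\sin\vartheta\,U)$ and $\rho=(\sigma+B^\dagger B)/2$. Since $U$ has zero diagonal, $B^\dagger B$ is a state, and
\[
\|\rho-\sigma\|_1\ge\Tr(U^\dagger(\rho-\sigma))=\tfrac12\sin\vartheta\cos\vartheta\,\big(1+\Tr((U^\dagger)^2\sigma)\big)\ge\tfrac14\sin(8\eps)>\eps .
\]
For any POVM, let $q$ and $p$ be the outcome distributions of $\sigma$ and $B^\dagger B$. Then
\[
\KL\Big(q\,\Big\|\,\frac{p+q}2\Big)\le\sum_z\frac{(p_z-q_z)^2}{2(p_z+q_z)}\le\sum_z(\sqrt{p_z}-\sqrt{q_z})^2\le\sum_z\|(B-\sigma^{1/2})M_z^{1/2}\|_2^2 .
\]
The last sum is $2-2\cos\vartheta\le\vartheta^2$. The chain rule completes the proof.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bar n$ be the expected number of copies on $\sigma$. Make the tester reject if it asks for more than $n=\lfloor15\bar n\rfloor$ copies, and pad shorter runs with trivial measurements. It now accepts $\sigma$ with probability at least $3/5$, and still accepts far states with probability at most $\delta$. Fact~\ref{fact:kl} and Lemma~\ref{lem:corner} give
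\begin{equation}\label{eq:basic}
n\eps^2\ge c_0L/16 .
\end{equation}

Fix $p$, let $x$ be an optimal plan for $f_p(\sigma,C\eps)$, and put $\xi=|t(x)|_p$. We must show that $n\xi$ is $\Omega(L)$, $\Omega(\sqrt L)$ or $\Omega(\beta)$, for $p=1,2,\infty$ respectively. If $\xi>\eps^2$, this follows from \eqref{eq:basic}. So assume $\xi\le\eps^2$, and hence $t_s(x)\le\eps^2$ for all $s$.

Columns $0$ and $1$ then have value at most $(1+\sqrt2+2)\eps\le5\eps$. Delete them, and then delete whichever of rows $0$ and $1$ contributes less. Split the columns of the resulting plan according to whether their profile is at most $1/n$, and keep the part with larger value. We obtain a reduced plan of value $V\ge(C-5)\eps/4$. Choose $C$ large enough that $V\ge80\eps$, and form the ensemble of Section~\ref{sec:phases}.

\medskip\noindent\textbf{Case 1: every $T_j$ is at most $1/n$.} Take $u$ from Theorem~\ref{thm:framework}(b), so that $u\|T\|\le1$. By Lemma~\ref{lem:far} and \eqref{eq:basic}, if $C$ is large enough then $\rho_{u,\phi}$ fails to be $\eps$-far with probability at most $\exp(-nV^2/10^4)\le\delta/2$. The mixture is thus accepted with probability at most $3\delta/2$. Fact~\ref{fact:kl} gives $n\Lambda_1\ge n^2\Lambda_2\ge c_0L/11$.

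\medskip\noindent\textbf{Case 2: every nonzero $T_j$ exceeds $1/n$.} Take $u=0$. Since $\|T\|\le\eps^2$, if $C$ is large enough then $\rho_{0,\phi}$ is $\eps$-far with probability at least $1/2$. Apply Fact~\ref{fact:kl} to each such $\phi$. Theorem~\ref{thm:framework}(a) gives $n^2\Lambda_2\ge n\Lambda_1\ge c_0L/8$.

\medskip In both cases $n\Lambda_1$ and $n^2\Lambda_2$ are $\Omega(L)$. For $p=1$ use $\Lambda_1\le\xi$, and for $p=2$ use $\Lambda_2\le\xi^2$. For $p=\infty$ and finite $k$, use both $\Lambda_1\le k\xi$ and $\Lambda_2\le k\xi^2$. For $p=k=\infty$ there is nothing to prove.
\end{proof}

\section{State Certification Algorithm}\label{sec:alg}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for every $\sigma$ and $0<\eps\le1$, a nonadaptive $k$-outcome tester distinguishes $\rho=\sigma$ from $\|\rho-\sigma\|_1>\eps$ with error probability at most $\delta$, using $O(f(\sigma,\eps/C))$ copies.
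\end{theorem}

We may assume that $k$ is finite. Indeed, $|t|_p\le(2d)^{1/p}|t|_\infty$ gives $f_\infty\le(2d)^{1/p}f_p$, so $f$ has the same order for $k=d$ as for $k=\infty$. We also pad $\sigma$ and $\rho$ with zeros to dimension $2^{R+1}-1$. This is harmless, since a POVM on the larger space compresses to one on $\mathbb{C}^d$. Let $\Pi_s$ project onto bucket $s$, and put $\Delta=\rho-\sigma$ and $\Delta_{rs}=\Pi_r\Delta\Pi_s$.

Section~\ref{sec:probes} gives the measurement subroutine, Section~\ref{sec:dual} chooses the blocks to examine, and Section~\ref{sec:cert} assembles the tester.

\subsection{Subroutine: Gaussian Probes}\label{sec:probes}

\begin{lemma}\label{lem:schedule}
Suppose finitely many vectors satisfy $\sum_lg_lg_l^\dagger\preceq n\,\Id$ and $\sum_l\|g_l\|^2\le kn$. Then nonadaptive $k$-outcome measurements can produce independent counts $\Poi(g_l^\dagger\rho g_l)$. The number of copies is drawn in advance and has mean at most $24n$.
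\end{lemma}
\begin{proof}
Ignore zero vectors and let $a=\min_l\|g_l\|^2\le n$. Cut each $g_lg_l^\dagger$ into $\lceil\|g_l\|^2/a\rceil$ equal pieces. There are at most $2kn/a$ pieces, each of trace at most $a$. Theorem~\ref{thm:mss} partitions them into $\lceil n/a\rceil$ parts, each summing to at most $4a\,\Id$. Subdivide the parts into groups of at most $k-1$ pieces. The number of groups is at most $2n/a+2kn/(a(k-1))\le6n/a$.

For each group, divide its pieces by $4a$ and add one element to complete a POVM. Apply this POVM to $\Poi(4a)$ copies. By Poisson splitting, the pieces $M$ receive independent $\Poi(\Tr M\rho)$ counts. Add up the counts of the pieces of each $g_lg_l^\dagger$.
\end{proof}

A \emph{probe type} consists of a covariance $\Sigma=\sum_sc_s\Pi_s\succeq0$ and a rate $\kappa\ge0$. To \emph{run} a finite family of types, draw $\Poi(\kappa)$ independent circular complex Gaussian vectors $g$ with $\E gg^\dagger=\Sigma$ for each type. These vectors are the probes. Then obtain a count for every probe from Lemma~\ref{lem:schedule}.

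\begin{lemma}\label{lem:cost}
Suppose every type has $\Tr\Sigma\le n$, and that, summing over types,
\begin{equation}\label{eq:loads}
\sum\kappa\Sigma\preceq n\,\Id,\qquad\sum\kappa\Tr\Sigma\le kn .
\end{equation}
Then running the family takes $O(n)$ copies in expectation.
\end{lemma}
\begin{proof}
Let $X$ be the matrix whose columns are the probes. Apply Lemma~\ref{lem:schedule} with parameter $\|X\|^2+\|X\|_2^2/k$. The second term has mean at most $n$. For the first, condition on the numbers of probes and use Theorem~\ref{thm:lhy}. It remains to bound the longest row and column of $X$. Note that $c_s\le n/d_s$ for each type.

The squared length of a row in bucket $s$ is compound Poisson, with $j$-th cumulant $j!\sum\kappa c_s^j\le j!\,n(n/d_s)^{j-1}$. So its mean is at most $n$ and its fourth central moment is at most $36n^4/d_s^2$. Over all rows, these moments sum to at most $72n^4$.

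The squared length of a column of a given type has mean at most $n$, and fourth central moment $6\Tr\Sigma^4+3(\Tr\Sigma^2)^2\le9(\Tr\Sigma^2)^2$. Moreover,
\[
\sum\kappa(\Tr\Sigma^2)^2\le2\sum\kappa\sum_{r\le s}(d_rc_r^2)(d_sc_s^2)\le2\sum_{r\le s}\frac{n^3}{d_s}\sum\kappa c_r\le8n^4 .
\]
So the column moments also have expected sum at most $72n^4$. The largest squared length of a row or column therefore has mean at most $n+(144n^4)^{1/4}$.
\end{proof}

All our types have the following form. For a bucket $r$ with $m_r>0$, a set $S$ of buckets, and numbers $h,\mu>0$ with $\mu\ge h\sum_{s\in S}m_s$, let
\begin{equation}\label{eq:type}
\Sigma=\frac{\mu}{m_r}\Pi_r+h\sum_{s\in S}\Pi_s,\qquad
\nu=1296\mu,\qquad
\eta=\frac h{m_r}\sum_{s\in S}\|\Delta_{rs}\|_2^2 .
\end{equation}
We \emph{calibrate} a probe $g$ of this type as follows. If $g^\dagger\sigma g>\nu$, discard it. Otherwise, add an independent $\Poi(\nu-g^\dagger\sigma g)$ variable to its count. Given $g$, the calibrated count is $\Poi(\nu+\zeta)$, where $\zeta=g^\dagger\Delta g$.

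\begin{lemma}\label{lem:signal}
With probability at least $1/648$, the probe is kept and $\zeta^2/\nu\ge\eta/2592$.
\end{lemma}
\begin{proof}
We have $\E\zeta^2=(\Tr\Sigma\Delta)^2+\Tr(\Sigma\Delta\Sigma\Delta)\ge\mu\eta$. As $\zeta$ is a quadratic polynomial in Gaussians, hypercontractivity gives $\E\zeta^4\le81(\E\zeta^2)^2$. By Paley--Zygmund, $\zeta^2\ge\mu\eta/2$ with probability at least $1/324$. Since $\E g^\dagger\sigma g\le2\mu$, the probe is discarded with probability at most $1/648$.
\end{proof}

\subsection{Choosing the Blocks to Examine}\label{sec:dual}

For a positive vector $y$ indexed by buckets, define
\[
\cE=\{(r,s):r\le s,\ y_ry_s<1\},\qquad
\cE_r=\{s:(r,s)\in\cE\},\qquad
w_s=\sum_{r:(r,s)\in\cE}\frac{d_r}{y_r}.
\]
Call $r$ \emph{active} if $\cE_r\ne\emptyset$. Increasing $y$ can only decrease $w$.

\begin{lemma}\label{lem:dual}
Let $0<\gamma\le1/2$, $n=f(\sigma,\gamma)$ and $\Gamma=74\gamma$. There is a vector $y$ of integer powers of two, each at most $2/\gamma$, such that
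\begin{gather}
\sum_sm_sy_s\le\Gamma,\qquad\max\big(L|w|_\infty,\ \sqrt L\,|w|_2,\ \beta|w|_1\big)\le\Gamma n,\label{eq:dual}\\
nm_r/d_r\ge L+\beta d_r\quad\text{for every active }r.\label{eq:heavy}
\end{gather}
\end{lemma}
\begin{proof}
Fix $p$ with conjugate exponent $q$, and write $f_p=f_p(\sigma,\gamma)$. Let $\mathcal K$ be the compact convex set of all nonnegative arrays $x$ with $|t(x)|_p\le1/f_p$. A plan in $\mathcal K$ has value at most $\gamma$, since otherwise scaling it down would contradict the definition of $f_p$. For vectors $u>0$ and $v\ge0$, consider
\[
\sum_r\frac{m_r}{u_r}+\sum_sm_sv_s+\sum_{r\le s}(u_r-v_s)x_{rs}.
\]
This is affine in $x$ and convex in $(u,v)$. Its infimum over $(u,v)$ is $2V(x)$ if $x$ is a plan, and $-\infty$ otherwise. By the minimax theorem, there is $(u,v)$ for which its maximum over $\mathcal K$ is at most $3\gamma$. Computing that maximum gives
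\[
\sum_sm_s(1/u_s+v_s)+|\tilde w|_q/f_p\le3\gamma,\qquad\text{where }\tilde w_s=\sum_{r\le s}d_r(u_r-v_s)_+ .
\]
Take $y_s=1/u_s+2v_s$. If $y_ry_s<1$, then $2v_s<u_r$, so $u_r-v_s\ge1/(2y_r)$. Hence $w\le2\tilde w$. Thus $\sum m_sy_s\le6\gamma$ and $|w|_q\le6\gamma f_p$.

Now let $y$ be the coordinatewise maximum of the vectors obtained for $p=1,2,\infty$. Then $\sum m_sy_s\le18\gamma$, and the maximum in \eqref{eq:dual} is at most $6\gamma n$. Call $s$ \emph{light} if $nm_s/d_s<L+\beta d_s$. The light buckets form a final segment. If $y_s<1$, then $(s,s)\in\cE$ and $w_s\ge d_s$. So the light buckets with $y_s<1$ have total mass at most
\[
\frac1n\sum_{s:y_s<1}(Ld_s+\beta d_s^2)\le\frac{2L|w|_\infty+\beta|w|_1}{n}\le18\gamma .
\]
Raise every $y_s$ to at least $\gamma$, raise it to at least $1$ on light buckets, and round up to powers of two. Now $\sum m_sy_s\le2(18+1+18)\gamma=\Gamma$. Finally, cap $y$ at the least power of two that is at least $1/\gamma$. A capped bucket lies in no pair of $\cE$ before or after this step, so $w$ is unchanged. If $(r,s)\in\cE$, then one of $r,s$ is not light. Since $r\le s$, the bucket $r$ is not light, which is \eqref{eq:heavy}.
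\end{proof}

Fix this $y$ and put $Y=\sum_sy_s\Pi_s$. For active $r$, define its \emph{error} and its \emph{allowance} by
\[
\eps_r=\Big(d_r\sum_{s\in\cE_r}\|\Delta_{rs}\|_2^2\Big)^{1/2},\qquad
b_r=m_ry_r+d_r\sum_{s\in\cE_r}\Big(\frac{m_s}{w_s}+\frac{Ld_s}{\Gamma n^2}\Big).
\]
The allowance is known to the tester. Since $b_r\ge m_ry_r$,
\begin{equation}\label{eq:column}
\sum_{r:(r,s)\in\cE}\frac{d_rm_r}{b_r}\le w_s .
\end{equation}

\begin{lemma}\label{lem:decompose}
With sums over active $r$, we have $\sum_rb_r\le5\Gamma$ and
$\|\Delta\|_1\le4\Tr(Y\rho)+4\Gamma+2\sum_r\eps_r$.
\end{lemma}
\begin{proof}
Fix $s$ with $w_s>0$. If $y_s<1$, then $w_s\ge d_s/y_s$. If $y_s\ge1$, then $y_r<1$ whenever $(r,s)\in\cE$. In both cases $w_s\ge1$ and $\sum_{r:(r,s)\in\cE}d_r\le2\min(y_s,1)w_s$. Therefore
\[
\sum_rb_r\le\Gamma+2\sum_sm_sy_s+\frac{2L|w|_2^2}{\Gamma n^2}\le5\Gamma .
\]

Since $\Pi_r$ has rank $d_r$, the blocks $\Delta_{rs}$ with $y_ry_s<1$, on both sides of the diagonal, together have trace norm at most $2\sum_r\eps_r$. For the other blocks, let $P_a$ be the sum of the $\Pi_s$ with $y_s=2^a$, and let $z_a=2^a\Tr(P_a\rho)$. Then
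\[
\sum_{a+a'\ge0}\|P_a\rho P_{a'}\|_1\le\sum_{a+a'\ge0}\|P_a\rho^{1/2}\|_2\|\rho^{1/2}P_{a'}\|_2
=\sum_{j\ge0}2^{-j/2}\sum_a\sqrt{z_az_{j-a}}\le4\Tr(Y\rho).
\]
The same bound holds for $\sigma$, and $\Tr(Y\sigma)\le\Gamma$.
\end{proof}

\subsection{Instance-Optimal Certification}\label{sec:cert}

Let $u_i=2^{i/4}/144$. Fix a constant integer $i_0\ge4$ with $u_{i_0}\ge5$ and $\sum_{i\ge i_0}2^{i+1}e^{1-u_i}\le1/5$. Let $C_*$ be a large constant, chosen at the end. Apply Lemma~\ref{lem:dual} with $\gamma=\eps/(74C_*)$, so that $\eps=C_*\Gamma$. Put
\[
\theta_s=\frac{Lw_s}{\Gamma n},\qquad\omega_s=\max\Big(\theta_s,\frac L{k\beta}\Big).
\]
By \eqref{eq:dual} and $\beta\ge L/k$,
\begin{equation}\label{eq:theta}
\omega_s\le1,\qquad\sum_sd_s\theta_s^2\le L,\qquad\sum_sd_s\theta_s\le L/\beta\le k .
\end{equation}

\paragraph{The Tester.} Compute the following three statistics independently. Reject if and only if $Z=Z_1+Z_2+Z_3\ge24L$.
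\begin{enumerate}
\item \emph{Weighted mass.} Measure $\Poi(L\|Y\|/\Gamma)$ copies with the POVM $\{Y/\|Y\|,\ \Id-Y/\|Y\|\}$. Let $Z_1$ count the first outcome, so that $Z_1\sim\Poi(L\Tr(Y\rho)/\Gamma)$.

\item \emph{Weak probes.} For each $(r,s)\in\cE$, use the type \eqref{eq:type} with
\[
S=\{s\},\qquad h=\frac n{d_s},\qquad\mu=hm_s+\omega_s,\qquad\text{and rate }\kappa_{rs}=\frac{Ld_rm_rd_s}{\Gamma nb_r\omega_s}.
\]
Obtain two independent calibrated counts for each kept probe, by applying Lemma~\ref{lem:schedule} twice to the same vectors. The probe scores $\omega_s\chi$, with $\chi$ as in Lemma~\ref{lem:poisson}. Let $Z_2$ be the total score.

\item \emph{Strong probes.} For each active $r$ and each integer $i\ge i_0$ with $2^ib_r\le\eps$, use the type \eqref{eq:type} with
\[
h_{ri}=\frac{d_rm_r}{2^{3i/2}b_r^2},\qquad S_{ri}=\{s\in\cE_r:d_sh_{ri}\le n\},\qquad\mu=1+h_{ri}\sum_{s\in S_{ri}}m_s,
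\]
and rate $\kappa'_{ri}=2^ib_rL/\Gamma$. A kept probe raises an \emph{alarm} if its calibrated count $X$ has $|X-\nu|\ge u_i\sqrt\nu$. Let $Z_3$ be the number of alarms.
\end{enumerate}

\begin{lemma}\label{lem:copies}
The tester uses $O(C_*n)$ copies in expectation.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:closed} gives $L/\gamma^2\le8n$, so the first step uses $O(n)$ copies. For the other two we check the hypotheses of Lemma~\ref{lem:cost}, with $O(C_*n)$ in place of $n$. We use that $m_sd_r/m_r\le d_s$ for $r\le s$, and that $d_r/m_r\le n/L$ for active $r$.

\emph{Weak probes.} Each type has $\Tr\Sigma\le3n$. By \eqref{eq:column},
\begin{equation}\label{eq:rates}
\sum_r\kappa_{rs}\le d_s\theta_s/\omega_s .
\end{equation}
So the total rate is at most $(k\beta/L)\sum_sd_s\theta_s\le k$, and $\sum\kappa\Tr\Sigma\le3kn$. Also by \eqref{eq:rates}, the terms $h\Pi_s$ contribute at most $n\,\Id$ to $\sum\kappa\Sigma$. The terms $(\mu/m_r)\Pi_r$ give $\Pi_r$ the coefficient
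\[
\frac{Ld_r}{\Gamma nb_r}\sum_{s\in\cE_r}\Big(\frac{nm_s}{\omega_s}+d_s\Big)\le\frac{nd_r}{b_r}\sum_{s\in\cE_r}\Big(\frac{m_s}{w_s}+\frac{Ld_s}{\Gamma n^2}\Big)\le n .
\]

\emph{Strong probes.} Each type has $\Tr\Sigma\le d_r/m_r+2h_{ri}\sum_{s\in S_{ri}}d_s\le5n$. Summing geometric series gives
\[
\sum_i\kappa'_{ri}\le2C_*L,\qquad\sum_i\kappa'_{ri}h_{ri}\le\frac{Ld_rm_r}{\Gamma b_r}.
\]
By \eqref{eq:column}, the terms $h\Pi_s$ give $\Pi_s$ a coefficient of at most $Lw_s/\Gamma\le n$ in $\sum\kappa\Sigma$. Since $L/\Gamma\le n/w_s$, the terms $(\mu/m_r)\Pi_r$ give $\Pi_r$ a coefficient of at most
\[
\frac{2C_*L}{m_r}+\frac{Ld_r}{\Gamma b_r}\sum_{s\in\cE_r}m_s\le(2C_*+1)n .
\]
Finally, \eqref{eq:heavy} gives $\sum_rd_r/m_r\le\sum_rn/(\beta d_r)\le2n/\beta$, with sums over active $r$. Hence
\[
\sum\kappa\Tr\Sigma\le2C_*L\sum_r\frac{d_r}{m_r}+\frac{2L|w|_1}\Gamma\le(4C_*+2)\frac{Ln}\beta\le(4C_*+2)kn.\qedhere
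\]
\end{proof}

\begin{lemma}\label{lem:null}
For every $\rho$, the variable $Z$ is compound Poisson with jumps in $[-1,1]$ and variance at most $4L+8\E Z$. Every probe type contributes a nonnegative amount to $\E Z$. If $\rho=\sigma$, then $\E Z\le2L$.
\end{lemma}
\begin{proof}
The number of probes of each type is Poisson, and different probes have independent vectors and counts. So $Z_2$ is compound Poisson, while $Z_1$ and $Z_3$ are Poisson and have variance equal to their mean.

A weak probe has $\omega_s\le\min(\nu,1)$. By Lemma~\ref{lem:poisson}, its score lies in $[-1,1]$ and has nonnegative mean. The second moment of the score is at most $2\omega_s^2$ plus $8$ times its mean. By \eqref{eq:rates} and \eqref{eq:theta},
\[
\sum_{r,s}\kappa_{rs}\omega_s^2\le\sum_sd_s\theta_s\Big(\theta_s+\frac L{k\beta}\Big)\le L+\frac{L^2}{k\beta^2}\le2L .
\]
This proves the variance bound.

Now let $\rho=\sigma$. Then $\E Z_1\le L$ and $\E Z_2=0$. For $X\sim\Poi(\nu)$ with $\nu\ge1$, we have $\E e^{\pm(X-\nu)/\sqrt\nu}\le e$. So a strong probe raises an alarm with probability at most $2e^{1-u_i}$. Since $\sum b_r\le5\Gamma$, we get $\E Z_3\le5L\sum_{i\ge i_0}2^{i+1}e^{1-u_i}\le L$.
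\end{proof}

\begin{lemma}\label{lem:row}
There is a constant $c_1\in(0,1]$, independent of $C_*$, with the following property. If $r$ is active, $i\ge i_0$ and $2^ib_r\le\min(\eps_r,\eps)$, then the types with first index $r$ contribute at least $c_12^ib_rL/\Gamma$ to $\E Z$.
\end{lemma}
\begin{proof}
Put $a=2^ib_r$, so that $h_{ri}=2^{i/2}d_rm_r/a^2$.

Suppose first that $d_r\sum_{s\in S_{ri}}\|\Delta_{rs}\|_2^2\ge a^2/2$. Then the strong type $(r,i)$ has $\eta\ge2^{i/2}/2$. By Lemma~\ref{lem:signal}, with probability at least $1/648$ a probe of this type is kept and has $|\zeta|\ge2u_i\sqrt\nu$. By Chebyshev's inequality, such a probe fails to raise an alarm with probability at most
\[
4(\nu+|\zeta|)/\zeta^2\le u_i^{-2}+2u_i^{-1}\le1/2 .
\]
So this type contributes at least $\kappa'_{ri}/1296=aL/(1296\Gamma)$.

Otherwise, the set $S'=\cE_r\setminus S_{ri}$ satisfies $d_r\sum_{s\in S'}\|\Delta_{rs}\|_2^2\ge a^2/2$. The weak type $(r,s)$ has $\eta=n\|\Delta_{rs}\|_2^2/(m_rd_s)$. By Lemmas~\ref{lem:poisson} and \ref{lem:signal}, it contributes $\Omega(\kappa_{rs}\omega_s\min(\eta,1))$. For $s\in S'$ we have $d_rm_rd_s/n>d_rm_r/h_{ri}=2^{-i/2}a^2$. Hence the contribution is at least a constant times
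\[
\frac L{\Gamma b_r}\sum_{s\in S'}\min\Big(d_r\|\Delta_{rs}\|_2^2,\ \frac{d_rm_rd_s}n\Big)\ge\frac L{\Gamma b_r}\min\Big(\frac{a^2}2,\ 2^{-i/2}a^2\Big)\ge\frac{aL}\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose $\|\Delta\|_1>\eps=C_*\Gamma$. By Lemma~\ref{lem:decompose},
\[
C_*\Gamma\le4\Tr(Y\rho)+4\Gamma+2\sum_r\min(\eps_r,\eps).
\]
The rows with $\min(\eps_r,\eps)<2^{i_0}b_r$ contribute at most $5\cdot2^{i_0}\Gamma$ to the last sum. For every other active row, choose $i(r)\ge i_0$ with $2^{i(r)}b_r\le\min(\eps_r,\eps)<2^{i(r)+1}b_r$. If $C_*\ge8+20\cdot2^{i_0}$, then summing over these rows gives
\[
\Tr(Y\rho)+\sum_r2^{i(r)}b_r\ge C_*\Gamma/8 .
\]
By Lemma~\ref{lem:row}, $\E Z\ge c_1C_*L/8$. Fix $C_*$ so large that this is at least $120L$. Lemmas~\ref{lem:tail} and \ref{lem:null} now show that both error probabilities are at most $\delta^2$.

The number of copies is determined by the seed, and has mean $O(n)$ by Lemma~\ref{lem:copies}. Redraw the seed until this number is at most twice its mean. This conditions on an event of probability at least $1/2$, so each error probability is at most $2\delta^2\le\delta$. The resulting tester is nonadaptive and always uses $O(n)=O(f(\sigma,\eps/(74C_*)))$ copies.
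\end{proof}

Since $f(\sigma,\eps)$ is nonincreasing in $\eps$, Theorems~\ref{thm:lower} and \ref{thm:upper} together prove Theorem~\ref{thm:main}.

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proofs of Lemma~\ref{lem:closed}, Corollary~\ref{cor:fid} and Example~\ref{ex:tail}}\label{app:closed}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Let $s_0$ be the bucket containing $D$, and put $a=\sum_{r\le s_0}\sqrt{d_rm_r}$. Then $Q_D\le a^2\le4Q_D$. The first inequality is Cauchy--Schwarz. The second follows from $\sqrt{d_rm_r}\le d_r\sqrt{\lambda_{d_r}}\le2\sum_{d_r/2<i\le d_r}\sqrt{\lambda_i}$.

(a) Let $M=\sum_{s\ge s_0}m_s\ge\eps$. We use the bound $|t|_p\le\sum_sd_s^{1/p}t_s$. If $2\eps^2d_{s_0}\le Ma^2$, take $x_{rs}=\eps^2d_rm_s/(Ma^2)$ for $r\le s_0\le s$, and zero elsewhere. This is a plan of value $\eps$, with $|t|_p\le\eps^2d_{s_0}^{1/p-1}/a^2$. Otherwise $Md_{s_0}>a^2/2$. Take $x_{ss}=(\eps/M)^2m_s$ for $s\ge s_0$, and zero elsewhere. This plan has value $\eps$ and
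\[
|t|_p\le\eps^2d_{s_0}^{1/p-2}/M\le2\eps^2d_{s_0}^{1/p-1}/a^2 .
\]
In both cases the claim follows from $d_{s_0}\ge D/2$.

(b) Let $x$ be a plan of value at least $\eps$. By Cauchy--Schwarz, its columns $s>s_0$ have value at most $(\sum_{s>s_0}m_s)^{1/2}\le\eps/2$. By H\"older's inequality, $\sum_{s\le s_0}x_{rs}\le d_r(2D)^{1-1/p}|t|_p$. Hence $\eps^2/4\le a^2(2D)^{1-1/p}|t|_p$, as required.

For the last assertion, take the largest $D$ allowed in (a). Then $Q_D\ge\sum_{i\le D}\lambda_i\ge1-\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fid}]
If $\tau$ is the normalized restriction of $\sigma$ to its top $D$ eigenvalues, then $dF(\tau,\rhomm)=Q_D/\sum_{i\le D}\lambda_i$. For both truncations the denominator lies in $[1/2,1]$. Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:closed}(a) at accuracy $C\eps$ and Lemma~\ref{lem:closed}(b) at accuracy $\eps/C$.
\end{proof}

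\begin{proof}[Verification of Example~\ref{ex:tail}]
Let $\eps'\in[\eps/C,C\eps]$. For small $\eps$ we have $4\eps'^2\le\alpha\le\eps'/2$. Since $m_R\ge\alpha/2$, the single entry $x_{0R}=2\eps'^2$ is a plan. Its value is at least $\eps'$, and $|t|_p=2\eps'^2d_R^{1/p-1}$. Conversely, in any plan the rows $r\ge1$ have value at most $\alpha$, and row $0$ has value at most $(d^{1-1/p}|t|_p)^{1/2}$. Thus $f_p(\sigma,\eps')=\Theta(d^{1-1/p}/\eps^2)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

\begin{proof}
Let $H(z)=\Pr[\Poi(z)>\nu]$ and $a=H(\nu+\zeta)-H(\nu)=\E\psi(X)$. Then $|\chi|\le1/v$ and $\E\chi=a^2/v$, which vanishes if $\zeta=0$. Since $H(\nu)\le v$, we have $\E\psi(X)^2\le H(\nu+\zeta)+a^2\le v+2|a|$. Therefore
\[
\E\chi^2\le(v+2|a|)^2/v^2\le2+8\E\chi/v .
\]

Put $j=\lfloor\nu\rfloor$ and $b=\sqrt{\max(\nu,1)}$. Then $H'(z)=e^{-z}z^j/j!$. We claim that $H'(z)=\Omega(1/b)$ whenever $z\ge0$ and $|z-\nu|\le b/2$. If $\nu<1$, then $H'(z)\ge e^{-3/2}$. If $\nu\ge1$, then $z\ge\nu/2$, and
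\[
z-j-j\ln(z/j)\le(z-j)^2/z\le9/2 .
\]
So $H'(z)\ge e^{-9/2}e^{-j}j^j/j!=\Omega(j^{-1/2})$ by Stirling's formula, proving the claim. As $H$ is increasing, $|a|=\Omega(\min(|\zeta|/b,1))$. Since $vb^2=\nu$ and $v\le1$, it follows that $\E\chi=\Omega(\min(\zeta^2/\nu,1))$.
\end{proof}

\end{document}
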